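\documentclass{amsart}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Plans}{\Pi_{\mathrm{Ch}}}
\newcommand{\SPlans}{\Pi_{\mathrm{Ch}^{\ast}}}

\begin{document}

\title[Cyclic monotonicity for capacities]{A Short Proof of Cyclic Monotonicity in the Mass Transport Problem for Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof, using only the definitions, of the theorem of Gal and Niculescu that a supermodular optimal transport plan between two capacities has cyclically monotone support. The proof needs only superadditivity, and it compares the two sums of costs term by term. An example shows that the theorem fails if the cost is minimized among supermodular plans only.
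\end{abstract}

\maketitle

\section{Introduction}

The problem posed by Kantorovich \cite{K} in 1942 asks for a probability measure on a product $X\times Y$ which has prescribed marginals and minimizes the integral of a cost function $c$. When $c$ is continuous, the support of a minimizer is $c$-cyclically monotone: no finite family of its points can be made cheaper by permuting their first coordinates. In the usual proof, a little mass is removed near an offending family and sent along the cheaper routes. See Gangbo and McCann \cite{GM} and Ambrosio \cite{Amb}.

Gal and Niculescu \cite{GN} replaced measures by the capacities of Choquet \cite{Ch}, and the Lebesgue integral by the Choquet integral. Their main result (\cite{GN}, Theorem 4) says that an optimal plan which is supermodular still has a $c$-cyclically monotone support. Their proof, the only one known to us, imitates the rerouting of mass. The plan is conditioned on $n$ small rectangles, and the marginals of the conditioned capacities are coupled anew. This step calls for a product of capacities, which is not canonical; see Ghirardato \cite{Ghi}. One must then show that a signed combination of $2n+1$ capacities is monotone, and estimate its cost.

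The purpose of this note is to show that no mass has to be moved. Unlike measures, capacities are stable under taking maxima. Hence a plan $\pi$ can be compared with
\[
\gamma(W)=\max\left\{\pi(W\cap T_{1}^{-1}W),\ \pi(W\cap T_{2}^{-1}W)\right\},
\]
where $T_{1}$ freezes the second coordinate and $T_{2}$ freezes the first. It is immediate that $\gamma$ is a plan and that $\gamma\leq\pi$. If cyclic monotonicity fails, the pigeonhole principle tells us where to freeze the coordinates so that $\gamma$ is strictly cheaper.

The closest earlier idea is due to Ghossoub, Saunders and Zhang \cite{GSZ}. They observed that on finite spaces the plans form a lattice, whose least element is the maximum of two explicit capacities and is optimal for every cost. Our $\gamma$ exploits the same lattice structure. For the related question of coupling submodular set functions, see B\'{e}rczi et al.\ \cite{B}.

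Section 2 recalls the definitions. In Section 3 we check that the least plan of \cite{GSZ} makes sense on Borel sets, which gives the existence of optimal plans (\cite{GN}, Theorem 2). The main theorem is proved in Section 4, as Theorem \ref{main}; its proof uses no other result. Section 5 is a complement. It shows that optimality cannot be weakened to optimality among supermodular plans, and that the duality formula stated at the end of \cite{GN} needs an additional hypothesis, such as the one in Corollary \ref{dual}. We do not discuss the existence of minimizers within the supermodular class (\cite{GN}, Theorem 3).

\section{Preliminaries on capacities and transport plans}

All spaces below are nonempty compact metric spaces, and all sets to which a capacity is applied are Borel sets.

\begin{definition}
A \emph{capacity} on $X$ is a set function $\mu:\mathcal{B}(X)\rightarrow[0,1]$, nondecreasing with respect to inclusion, with $\mu(\emptyset)=0$ and $\mu(X)=1$. It is said to be

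$(a)$ \emph{upper continuous} if $A_{n}\downarrow A$ implies $\mu(A_{n})\rightarrow\mu(A)$, and \emph{lower continuous} if $A_{n}\uparrow A$ implies the same;

$(b)$ \emph{supermodular} if $\mu(A)+\mu(B)\leq\mu(A\cup B)+\mu(A\cap B)$ for all $A,B$;

$(c)$ \emph{superadditive} if $\mu(A)+\mu(B)\leq\mu(A\cup B)$ for all disjoint $A,B$.
\end{definition}

Clearly $(b)$ implies $(c)$. Each of these properties passes from $\mu$ to its push-forward $(T\#\mu)(B)=\mu(T^{-1}B)$ under a Borel map $T$. The \emph{Choquet integral} of a bounded or nonnegative Borel function $f$ is
\[
(C)\int_{X}f\,d\mu=\int_{0}^{\infty}\mu(\{f\geq t\})\,dt+\int_{-\infty}^{0}\left[\mu(\{f\geq t\})-1\right]dt.
\]

Fix upper continuous capacities $\mu$ on $X$ and $\nu$ on $Y$, and a Borel function $c:X\times Y\rightarrow[0,\infty)$.

\begin{definition}
A \emph{transport plan} is an upper continuous capacity $\pi$ on $X\times Y$ such that $\pi(A\times Y)=\mu(A)$ and $\pi(X\times B)=\nu(B)$ for all $A$ and $B$. Its \emph{cost} is
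\begin{equation}
\Cost(\pi)=(C)\int_{X\times Y}c\,d\pi=\int_{0}^{\infty}\pi(\{c\geq t\})\,dt. \label{cost}
\end{equation}
As in \cite{GN}, $\Plans(\mu,\nu)$ denotes the set of all transport plans and $\SPlans(\mu,\nu)$ the set of supermodular ones. A plan is \emph{optimal} if it minimizes the cost over $\Plans(\mu,\nu)$.
\end{definition}

\section{The existence of a least transport plan}

For finite spaces the next result is in \cite{GSZ}, Theorems 4.9 and 4.10. The only additional point is upper continuity.

\begin{theorem}
\label{least}
The set $\Plans(\mu,\nu)$ has a least element $\pi_{\ast}$. Consequently, $\pi_{\ast}$ is optimal for every cost function.
\end{theorem}

\begin{proof}
Let $\pi_{\ast}=\max\{\mu_{\ast},\nu_{\ast}\}$, where
\[
\mu_{\ast}(W)=\sup\{\mu(A):A\times Y\subset W\},\qquad
\nu_{\ast}(W)=\sup\{\nu(B):X\times B\subset W\}.
\]
This is a capacity, and by monotonicity it lies below every plan. We have $\mu_{\ast}(A\times Y)=\mu(A)$, while $\nu_{\ast}(A\times Y)=0$ unless $A=X$. So the first marginal of $\pi_{\ast}$ is $\mu$, and likewise the second is $\nu$.

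Given $W_{n}\downarrow W$, pick $A_{n}$ with $A_{n}\times Y\subset W_{n}$ and $\mu(A_{n})\geq\mu_{\ast}(W_{n})-1/n$. The sets $A_{n}^{\prime}=\bigcup_{k\geq n}A_{k}$ satisfy $A_{n}^{\prime}\times Y\subset W_{n}$, so they decrease to a set $A$ with $A\times Y\subset W$. Hence
\[
\mu_{\ast}(W)\geq\mu(A)=\lim_{n}\mu(A_{n}^{\prime})\geq\lim_{n}\mu_{\ast}(W_{n})\geq\mu_{\ast}(W).
\]
The same holds for $\nu_{\ast}$, so $\pi_{\ast}$ is upper continuous.
\end{proof}

\section{The cyclic monotonicity of the support of an optimal plan}

The \emph{support} $\supp(\pi)$ of a capacity $\pi$ consists of the points all of whose open neighborhoods have positive capacity.

\begin{definition}
A set $S\subset X\times Y$ is \emph{$c$-cyclically monotone} if
\begin{equation}
\sum_{i=1}^{n}c(x_{i},y_{i})\leq\sum_{i=1}^{n}c(x_{\sigma(i)},y_{i}) \label{cm}
\end{equation}
whenever $(x_{1},y_{1}),\dots,(x_{n},y_{n})\in S$ and $\sigma$ is a permutation of $\{1,\dots,n\}$.
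\end{definition}

\begin{theorem}
\label{main}
Let $c$ be continuous and let $\pi\in\Plans(\mu,\nu)$ be an optimal plan which is supermodular, or merely superadditive. Then $\supp(\pi)$ is $c$-cyclically monotone.
\end{theorem}

\begin{proof}
Suppose that (\ref{cm}) fails for some points of $\supp(\pi)$. Then, for some $k$, the $k$th largest term $p$ on the left exceeds the $k$th largest term $q$ on the right. The sets
\[
I=\{i:c(x_{i},y_{i})\geq p\}\quad\text{and}\quad J=\{i:c(x_{\sigma(i)},y_{i})\leq q\}
\]
have at least $k$ and $n-k+1$ elements respectively, so there exist $i\in I\cap\sigma(J)$ and $j\in I\cap J$. Put
\[
z_{1}=(x_{i},y_{i}),\quad T_{1}(x,y)=(x,y_{\sigma^{-1}(i)}),\qquad
z_{2}=(x_{j},y_{j}),\quad T_{2}(x,y)=(x_{\sigma(j)},y).
\]
By the choice of $i$ and $j$,
\begin{equation}
c(T_{r}z_{r})\leq q<p\leq c(z_{r})\quad\text{for }r=1,2. \label{drop}
\end{equation}

Now define
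\[
\gamma(W)=\max_{r=1,2}\pi(W\cap T_{r}^{-1}W).
\]
The operations $W\mapsto W\cap T_{r}^{-1}W$ fix $\emptyset$ and $X\times Y$, and they preserve Borel sets, inclusions and limits of monotone sequences. So $\gamma$ is an upper continuous capacity. Clearly $\gamma\leq\pi$. Equality holds on the sets $A\times Y=T_{1}^{-1}(A\times Y)$ and $X\times B=T_{2}^{-1}(X\times B)$, so $\gamma\in\Plans(\mu,\nu)$.

Let $q<t<p$ and $E=\{c\geq t\}$. By (\ref{drop}), the open set $U_{r}=\{c\circ T_{r}<t<c\}$ contains $z_{r}\in\supp(\pi)$, whence $\pi(U_{r})>0$. As $U_{r}\subset E\setminus T_{r}^{-1}E$, superadditivity and monotonicity give
\[
\pi(E\cap T_{r}^{-1}E)\leq\pi(E)-\pi(U_{r})<\pi(E)\quad\text{for }r=1,2.
\]
Thus $\gamma(\{c\geq t\})\leq\pi(\{c\geq t\})$ for all $t$, with strict inequality for $q<t<p$. By (\ref{cost}), $\Cost(\gamma)<\Cost(\pi)$, which is impossible for an optimal $\pi$.
\end{proof}

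\begin{remark}
$(a)$ The proof gives more than (\ref{cm}): for every $k$, the $k$th largest term on the left is at most the $k$th largest term on the right.

$(b)$ The proof is unchanged if plans are required to be lower continuous instead of upper continuous (the variant mentioned at the end of \cite{GN}), or if no continuity is required of them.

$(c)$ The capacity $\gamma$ need not be additive when $\pi$ is. So this is not a new proof of the classical theorem, in which the competitors are probability measures.
\end{remark}

The following consequence is obtained by convexity, as in \cite{GN}, Corollary 2.

\begin{corollary}
If $c$ is continuous, the union of the supports of all superadditive optimal plans is $c$-cyclically monotone.
\end{corollary}

\begin{proof}
The average of finitely many superadditive optimal plans is a superadditive plan, and it is optimal by (\ref{cost}). Its support contains the support of each of them.
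\end{proof}

Duality can be read off from the least plan. Here we use the classical fact that the Choquet integral with respect to a supermodular capacity is superadditive on bounded measurable functions (\cite{Denn}, Chapter 6).

\begin{corollary}
\label{dual}
If $c$ is continuous and some optimal plan is supermodular, then
\begin{equation}
\min_{\gamma\in\SPlans(\mu,\nu)}\Cost(\gamma)=\sup\left\{(C)\int_{X}\varphi\,d\mu+(C)\int_{Y}\psi\,d\nu\right\}, \label{duality}
\end{equation}
where $\varphi,\psi$ range over the continuous functions with $\varphi(x)+\psi(y)\leq c(x,y)$.
\end{corollary}

\begin{proof}
The fact just quoted gives the inequality $\geq$. For the converse, consider the continuous functions $a(x)=\min_{y}c(x,y)$ and $b(y)=\min_{x}c(x,y)$. By the hypothesis and Theorem \ref{least}, the left side of (\ref{duality}) equals
\[
\Cost(\pi_{\ast})=\int_{0}^{\infty}\max\left\{\mu(\{a\geq t\}),\nu(\{b\geq t\})\right\}dt.
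\]
Let $D$ be the set of $t\geq0$ at which the first entry attains this maximum, and let $H(t)=\int_{0}^{t}\chi_{D}(s)\,ds$. Put $\varphi=H\circ a$ and $\psi=b-H\circ b$. Since $H(t)$ and $t-H(t)$ are nondecreasing, $\varphi+\psi\leq H(c)+(c-H(c))=c$. The substitution $s=H(t)$ gives
\[
(C)\int_{X}\varphi\,d\mu\geq\int_{D}\mu(\{\varphi\geq H(t)\})\,dt\geq\int_{D}\mu(\{a\geq t\})\,dt.
\]
Likewise $(C)\int_{Y}\psi\,d\nu\geq\int_{[0,\infty)\setminus D}\nu(\{b\geq t\})\,dt$. These two bounds add up to $\Cost(\pi_{\ast})$.
\end{proof}

\section{Two counterexamples in the class of supermodular plans}

In Theorem \ref{main}, as in the proof given in \cite{GN}, the plan $\pi$ competes against all of $\Plans(\mu,\nu)$. We now show that this is essential.

Let $\nu$ be the uniform probability on $Y=\{0,1\}$. On $F=\{1,2,3,4\}$ consider the capacity
\[
m(A)=\tfrac{1}{3}\max\{|A|-1,0\}.
\]
It is supermodular, with equality in the defining inequality whenever $A\cap B\neq\emptyset$. The next lemma combines special cases of two known facts: the decomposition of convex games (Shapley \cite{Sh}) and the extremality of rank functions of connected matroids (Nguyen \cite{Ng}). We prove it directly.

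\begin{lemma}
\label{rigid}
The only supermodular plan with marginals $m$ and $\nu$ is
\[
\rho(W)=\tfrac{1}{2}m(\{i:(i,0)\in W\})+\tfrac{1}{2}m(\{i:(i,1)\in W\}).
\]
\end{lemma}

\begin{proof}
Clearly $\rho$ is such a plan. Let $\gamma$ be any other, and put $L_{y}=F\times\{y\}$. Supermodularity gives
\begin{gather*}
\gamma(W)+\tfrac{1}{2}\leq\gamma(W\cap L_{y})+\gamma(W\cup L_{y})\quad\text{for }y=0,1,\\
\gamma(W\cup L_{0})+\gamma(W\cup L_{1})\leq1+\gamma(W).
\end{gather*}
Adding the three inequalities we get $\gamma(W)\leq\gamma(W\cap L_{0})+\gamma(W\cap L_{1})$, and superadditivity turns this into an equality. In particular $m=m_{0}+m_{1}$, where the functions $m_{y}(A)=\gamma(A\times\{y\})$ are nonnegative and supermodular. It remains to prove that $m_{y}=m/2$.

Since $m$ vanishes on singletons and satisfies the supermodular inequality with equality on intersecting sets, so do both summands. For distinct $i,j,k$ we obtain
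\[
m_{y}(\{i,j\})+m_{y}(\{i,k\})=m_{y}(\{i,j,k\})=m_{y}(\{i,j\})+m_{y}(\{j,k\}).
\]
Hence $m_{y}$ takes the same value $\lambda$ on all two-point sets. If $i\in A$ and $k\notin A$, the equality for the sets $A$ and $\{i,k\}$ reads $m_{y}(A\cup\{k\})=m_{y}(A)+\lambda$. Thus $m_{y}=3\lambda m$, and $m_{y}(F)=1/2$ gives $m_{y}=m/2$.
\end{proof}

\begin{example}
\label{ex1}
\emph{Formula \textup{(\ref{duality})} can fail when no optimal plan is supermodular.} Let $g(1)=g(2)=0$ and $g(3)=g(4)=1$, and take the cost $c_{0}(i,y)=|g(i)-y|$ on $F\times Y$. By Lemma \ref{rigid}, the left side of (\ref{duality}) is $\rho(\{c_{0}=1\})=1/3$. On the other hand $m(A)\leq|A|/4$ for all $A$, so every admissible pair $\varphi,\psi$ satisfies
\[
(C)\int_{F}\varphi\,dm+(C)\int_{Y}\psi\,d\nu\leq\frac{1}{4}\sum_{i=1}^{4}\left[\varphi(i)+\psi(g(i))\right]\leq0.
\]
\end{example}

\begin{example}
\emph{A minimizer of the cost over $\SPlans(\mu,\nu)$ need not have a $c$-cyclically monotone support.} Keep the notation of Example \ref{ex1}. Let $X=[0,1]\times\{0,1\}$, with the continuous cost $c((s,u),y)=|u-y|$. For $n\geq1$ define $e_{n}:F\rightarrow X$ by $e_{n}(i)=(1/(4n+i),g(i))$, and put
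\[
\mu=\sum_{n=1}^{\infty}2^{-n}\,e_{n}\#m,\qquad
\pi=\sum_{n=1}^{\infty}2^{-n}\,(e_{n}\times\mathrm{id})\#\rho.
\]
The series converge uniformly, so $\mu$ and $\pi$ are supermodular and upper continuous, and $\pi\in\SPlans(\mu,\nu)$.

The points $e_{n}(i)$ are distinct. Define a Borel map $h:X\rightarrow F$ by $h(e_{n}(i))=i$ at these points and $h(s,u)=1+2u$ elsewhere. Then $h\#\mu=m$ and $c=c_{0}\circ(h\times\mathrm{id})$. For every $\gamma\in\SPlans(\mu,\nu)$, Lemma \ref{rigid} gives $(h\times\mathrm{id})\#\gamma=\rho$, and therefore $\Cost(\gamma)=1/3$. In particular $\pi$ minimizes the cost over $\SPlans(\mu,\nu)$.

For $u,y\in\{0,1\}$, each neighborhood of $((0,u),y)$ contains $e_{n}(g^{-1}(u))\times\{y\}$ for large $n$, and $\pi$ gives this set the value $2^{-n}/6>0$. Hence $\supp(\pi)$ contains $((0,0),1)$ and $((0,1),0)$. These two points have total cost $2$, and exchanging their $X$-coordinates gives total cost $0$.
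\end{example}

\end{document}
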